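# The Price of Stable Repair: An Exponential Oracle Lower Bound for Neural Convex Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair layer should reach feasibility quickly, accept any convex constraint through residual and subgradient oracles, and respond continuously to the prediction it corrects. Halfspace corrections meet the first two requirements, but their iterates jump when the selected constraint changes. We prove that removing these jumps has an exponential cost. Consider a deterministic layer that works in coordinates centered at the prediction and whose iterates have a uniform modulus of continuity in that prediction. Guaranteeing constant accuracy in dimension $n$ then takes $2^{\Theta(n)}$ oracle calls, on instances where discontinuous repair takes $O(1)$. The same holds for layers whose iterates are continuous in the constraints. For $m$ linear inequalities accessed through their $b$ largest residuals, the cost is $\Omega(m/(b+\log m))$, against $O(\log^3 m)$ without continuity. The proof uses a fixed point to place many tied constraints at every point the layer visits. For fixed constraints, we show that giving up centered coordinates restores Lipschitz dependence on the prediction at the cost of $n+1$ parallel repairs.

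## 1 Introduction

Neural predictors for control and power systems are often followed by a layer that repairs constraint violations. Convex-SKM-Net (Zhu, Zhang and Hou, 2026) does this for general convex constraints using only residuals and subgradients. Its convergence bound does not depend on the dimension, and the predictor is trained through the unrolled corrections.

These corrections are discontinuous. An arbitrarily small change in the prediction can change the selected block, or the eigenvector that defines a semidefinite cut. During backpropagation, Zhu et al. hold the selected indices fixed and treat the eigenvector as a constant. One would prefer a layer with the same generality and guarantee whose iterates move continuously. Natural candidates fade out nearly tied rows, average several linearizations, use finite differences, or learn the update rule.

We show that no such modification works with subexponentially many oracle calls. Continuity prevents a layer from acting on the choice among tied constraints. This alone does not explain an exponential cost, because convex problems can be solved deterministically from polynomially many function values (Protasov, 1996). The main step is that continuity also removes the benefit of adaptive queries. Brouwer's theorem gives an instance that is tailored to the whole trajectory which that instance produces. We make three contributions.

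**(1) A curse of dimensionality for stable repair.** At constant conditioning and accuracy, the oracle complexity is $2^{\Theta(n)}$, as for grid search. The bound covers every network of continuous operations that calls a residual oracle.

**(2) A nearly linear bound for block selection.** A stable layer that sees $b$ of $m$ linear constraints per call needs $\Omega(m/(b+\log m))$ calls, even if it knows the constraint matrix.

**(3) Anchored repair.** For fixed constraints, we construct a layer that is Lipschitz in the prediction and has the oracle depth of ordinary halfspace repair. It uses a fixed grid, which shows that the centering assumption is necessary.

## 2 Related Work

**Repair layers.** DC3, FSNet and HardNet++ reduce violations by iterative updates (Donti et al., 2021; Nguyen and Donti, 2025; Goertzen et al., 2026). Convex-SKM-Net builds on Polyak's subgradient projection and on greedy row selection (Polyak, 1969; De Loera et al., 2017). These works analyze particular updates. Our bounds hold for arbitrary updates with the specified oracle access.

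**Oracle complexity.** Lipschitz convex minimization to accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ subgradients in any dimension (Nemirovski and Yudin, 1983). With values alone, Protasov's deterministic method takes $\widetilde O(n^2)$ calls, and Kerger (2026) proves a nearly quadratic lower bound. Protasov's method branches on comparisons. Random finite differences need no branching and succeed with high probability on each instance (Nesterov and Spokoiny, 2017).

**Stability and continuity.** Bassily et al. (2020) and Ahn et al. (2022) quantify the instability of first-order methods. Kornowski and Shamir (2022) and Jordan et al. (2023) prove limits on efficient black-box smoothing of nonconvex functions. Topological lower bounds for algorithms appear in Smale (1987) and, for continuous approximation schemes, in DeVore et al. (1989). We know of no earlier superpolynomial lower bound for convex feasibility or minimization that follows from continuity of the iterates.

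Our construction uses two classical ideas. The first is that weights can be chosen so that the cells of a power diagram have prescribed masses (Aurenhammer et al., 1998), a form of optimal transport. The second is concentration of measure (Talagrand, 1995). The shifted grids in Section 3.3 are a standard covering from dimension theory.

## 3 Method: Stable Oracle Repair

**Overview.** After eliminating affine equalities, we work in $\mathbb R^n$ with a convex $1$-Lipschitz residual $g$. Examples are a maximum of normalized residuals and a scaled negative minimum eigenvalue. For a prediction $\hat y$, put $h(z)=g(\hat y+z)$. For $0<\sigma\le 1/4$, define

$$
\mathcal H_\sigma=\{h \text{ convex and $1$-Lipschitz}:\ h(\bar z)\le-\sigma\text{ for some }\|\bar z\|\le1\}.
$$

On this class, the Slater ratio in the convergence bound of Zhu et al. is at most $1/\sigma$.

### 3.1 Oracle layers

An oracle is *local* if it gives the same answer at $z$ for any two functions that agree near $z$. It may return the value, the whole subdifferential, and any higher derivatives that exist.

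A *centered $T$-point layer* is a deterministic procedure that produces points $\Phi_1(h),\dots,\Phi_T(h)$ in a fixed closed ball $\mathbb B$ about the origin, of arbitrary radius $\varrho$. Each point is an arbitrary function of the oracle answers at the earlier points. The output is $\hat y+\Phi_T(h)$, so the layer makes $T-1$ calls. "Centered" means that the prediction enters only through $h$. Algorithm 1 of Zhu et al. has this property for any prescribed mobility.

The layer is *sound* if $h(\Phi_T(h))<\sigma$ for every $h\in\mathcal H_\sigma$. Single halfspace corrections are sound with $O(\sigma^{-2})$ calls. Indeed, a correction at violation at least $\sigma$ reduces the squared distance to $\bar z$ by at least $\sigma^2$.

To model block selection, fix a known matrix $A$ with unit rows $a_1,\dots,a_m$, and put

$$
h_\beta(z)=\max_j\,(a_j^\top z-\beta_j),\qquad
\mathcal B_\sigma=\{\beta\in\mathbb R^m:h_\beta\in\mathcal H_\sigma\}.
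$$

The *top-$b$ oracle* returns the indices and residuals of all rows whose residual is at least the $b$-th largest. Layers and soundness are defined as before, with instances $\beta\in\mathcal B_\sigma$.

### 3.2 Stability

Moving the prediction by $\Delta$ replaces $h$ by $h^\Delta=h(\cdot+\Delta)$, and replaces $\beta$ by $\beta-A\Delta$. We call a layer *stable* if it satisfies **at least one** of the following conditions.

- **Continuity in the prediction.** There is a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\downarrow0$, such that
$$\max_t\|\Phi_t(h^\Delta)-\Phi_t(h)\|\le\omega(\|\Delta\|)$$
whenever both instances belong to the class.
- **Continuity in the constraints.** Every $\Phi_t$ is continuous on the class, with respect to the supremum norm on $h$ or on $\beta$.

The first condition permits any Lipschitz or Hölder constant, however large. The second concerns one fixed prediction, so centering is no restriction there.

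Both conditions involve all the linearization points, which backpropagation passes through. In Convex-SKM-Net, each of these points is also the output under a smaller outer cap.

### 3.3 Anchored repair

The following layer is not centered. It runs ordinary repairs from nearby grid points and blends their results. Write $\chi(s)=\min\{1,[s]_+\}$.

**Algorithm 1: Anchored repair.** The inputs are $\hat y$, a tolerance $\varepsilon>0$ and a mesh parameter $0<\eta\le1$.

1. Set $K=\lceil4/\varepsilon^2\rceil$ and $\delta=\eta/\sqrt n$. For $l=0,\dots,n$, tile $\mathbb R^n$ by the cubes with corners in $\delta\mathbb Z^n+\frac{l\delta}{n+1}\mathbf 1$.
2. Let $y_l^0$ be the center of a cube of tiling $l$ that contains $\hat y$. Let $d_l$ be the distance from $\hat y$ to its boundary, multiplied by $2(n+1)/\delta$. Set $\tau_{l,k}=\chi((K+1)d_l-k)$.
3. For $k=0,\dots,K-1$, and for all $l$ in parallel, query $\hat y+\tau_{l,k}(y_l^k-\hat y)$. If $\tau_{l,k}=1$ and $g(y_l^k)>\varepsilon$, use the returned subgradient $a$ to set $y_l^{k+1}=y_l^k-g(y_l^k)a/\|a\|^2$. Otherwise set $y_l^{k+1}=y_l^k$.
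4. Return $y_{\rm corr}=\sum_l\tau_{l,K}\,y_l^K\big/\sum_l\tau_{l,K}$.

## 4 Theoretical Guarantees

We first bound the cost of stability for general convex constraints.

**Theorem 4.1 (Exponential cost of stability).** *Let $\sigma=1/16$. For every local oracle and every stable centered $T$-point layer with*

$$T\le\tfrac15e^{n/72},$$

*there is $h\in\mathcal H_\sigma$ such that $h(\Phi_t(h))\ge\sigma$ for all $t$. In particular, the layer is not sound.*

*Conversely, some centered layer with at most $65^n$ value calls satisfies both stability conditions and returns an exactly feasible point on all of $\mathcal H_\sigma$.*

*Proof sketch.* Take the $2^n$ normalized sign vectors as rows. For any $T$ points, offsets can be chosen so that a $1/(2T)$ fraction of the rows is tied for the largest residual at each point. By concentration, most Hamming balls of radius $n/6$ meet all these sets of tied rows. Relaxing the rows outside such a ball makes the instance strictly feasible and leaves all $T$ points infeasible. Stability forces the layer to behave identically for all these balls. Its next query is then a continuous function of the proposed points and values. Brouwer's theorem makes the proposed points equal to the actual trajectory. Appendices A.1–A.4 give the proof.

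**Corollary 4.2 (Continuous networks).** *Let $F_t:\mathbb R^{t-1}\to\mathbb R^n$ be arbitrary continuous maps, and set $z_t=F_t(h(z_1),\dots,h(z_{t-1}))$. If $T\le\frac15e^{n/72}$, then some convex $1$-Lipschitz $h$ satisfies*

$$\min_{t\le T}h(z_t)\ \ge\ \min_{\|z\|\le1}h(z)+\tfrac18 .$$

Thus every deterministic derivative-free method for convex minimization with polynomial oracle complexity must use discontinuous operations. A randomized method built from continuous operations has no seed that works for all instances.

**Theorem 4.3 (Cost of stable block selection).** *There is an absolute constant $c_0>0$ with the following property. For every even $m\ge4$, there is an $m\times n$ matrix with unit rows and $n=O(\log^3m)$ such that, for $\sigma=1/(4\sqrt n)$, every sound stable centered layer with the top-$b$ oracle satisfies*

$$T\,(b+\log m)\ge c_0\,m .$$

*For $b=1$, a sound stable layer with $m$ calls exists, and a sound layer without stability needs only $O(\log^3m)$ calls.*

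*Proof sketch.* Use nearly orthogonal rows, and replace Hamming balls by the rows lying in random halfspaces. The fixed-point argument is unchanged. Appendix A.5 gives the proof.

Since $h_\beta(z)=-\lambda_{\min}(\operatorname{diag}(\beta-Az))$, the case $b=1$ also applies to semidefinite repair through a minimum-eigenpair oracle that breaks ties by index.

**Proposition 4.4 (Anchored repair).** *Fix a convex $1$-Lipschitz $g$ with $\Omega=\{g\le0\}\neq\varnothing$, and a deterministic subgradient oracle. Algorithm 1 makes $(n+1)K$ calls in $K$ rounds. For predictions within distance $1$ of $\Omega$,*

$$g(y_{\rm corr})\le\varepsilon,\qquad \|y_{\rm corr}-y\|\le\|\hat y-y\|+\eta\quad\text{for all }y\in\Omega .$$

*On this set of predictions, all query points and the output are $O(n^{5/2}K/\eta)$-Lipschitz in $\hat y$.*

Appendix A.6 gives the proof. Table 1 collects the bounds.

*Table 1: Oracle calls for sound repair at $\sigma=1/16$.*

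| Requirement on the iterates | Calls |
|---|---|
| None | $O(1)$ |
| Lipschitz in the prediction, fixed grid allowed | $O(n)$ |
| Uniformly continuous in the prediction, centered | $2^{\Theta(n)}$ |
| Continuous in the constraints | $2^{\Theta(n)}$ |

**Scope.** The lower bounds are worst-case statements about oracle access. They do not bound the size of the jumps or their frequency on a dataset. They do not apply to layers that use the full description of the constraints, or to classes with bounded curvature. We also do not settle the complexity when only the final output must be continuous and the intermediate queries may jump.

## 5 Conclusion

The discontinuities of fast oracle-based repair are necessary. A centered layer with stable iterates and a worst-case guarantee needs exponentially many calls, even on well-conditioned problems. For fixed constraints, anchoring to a grid gives Lipschitz dependence on the prediction with a linear increase in calls. No such remedy makes the iterates continuous in the constraints themselves.

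## A Full Theoretical Analysis

Sections A.1–A.3 concern a stable centered $T$-point layer with the top-$b$ oracle. The rows of $A$ are distinct unit vectors, closed under negation, and $0<\sigma\le1/4$.

Every instance used in these sections lies in the compact set $\mathcal B_\sigma\cap[-1,\varrho+3]^m$. A layer that is continuous in the constraints is uniformly continuous there, and $\|A\Delta\|_\infty\le\|\Delta\|$. Under either stability condition, we therefore have a modulus $\omega$ with

$$
\|\Phi_t(\beta-A\Delta)-\Phi_t(\beta)\|\le\omega(\|\Delta\|) \tag{1}
$$

whenever both instances lie in this set. We use stability only through (1).

### A.1 Balanced ties and block notation

A *configuration* is a list of proposed points and values,

$$\theta=(z_1,\dots,z_T;\,v_1,\dots,v_T)\in\Theta:=\mathbb B^T\times[0,2\varrho]^T.$$

Define

$$
u_j=\max_i\big(|a_j^\top z_i|-v_i\big),\qquad
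r_{ij}=a_j^\top z_i-u_j,\qquad
C_i(\theta)=\{j:r_{ij}=v_i\}.
$$

Then $r_{ij}\le v_i$ for all $i,j$. Put $k=\lceil m/(2T)\rceil$, and let $\pi_i(\theta)$ be the $k$-th largest of $r_{i1},\dots,r_{im}$. The function $\pi_i$ is continuous, and $\pi_i=v_i$ exactly when $|C_i|\ge k$.

Call $\theta$ *balanced* if $\min_iv_i=0$ and $\pi_i=v_i$ for all $i$. The balanced configurations form a closed set $\Theta_0$, on which $0\le u_j\le\varrho$.

**Lemma A.1 (Balancing).** *The functions $V_i=\pi_i-\min_l\pi_l$ map $\Theta$ continuously into $[0,2\varrho]$. If $V_i(\theta)=v_i$ for every $i$, then $\theta$ is balanced.*

*Proof.* We have $|r_{ij}-r_{lj}|\le\|z_i-z_l\|\le2\varrho$ for every $j$. Hence $|\pi_i-\pi_l|\le2\varrho$, which gives the range.

Opposite rows have the same value of $u_j$. If $i$ attains the maximum defining it, one of the two rows belongs to $C_i$. The sets $C_i$ therefore cover at least $m/2$ rows, so $\pi_i=v_i$ for some $i$. For that index, $V_i=v_i$ forces $\min_l\pi_l=0$. Consequently $\pi_l=v_l$ for every $l$, and $\min_lv_l=0$. ∎

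A row set $J$ is a *transversal* of $C=(C_1,\dots,C_T)$ if $|J\cap C_i|\ge b$ for every $i$. For balanced $\theta$, define offsets

$$\beta(\theta,J)_j=u_j-\sigma+2\cdot\mathbf 1[j\notin J].$$

Row $j$ then has residual $r_{ij}+\sigma-2\cdot\mathbf 1[j\notin J]$ at $z_i$. If $J$ is a transversal of $C(\theta)$, then

$$
h_{\beta(\theta,J)}(z_i)=v_i+\sigma\ge\sigma, \tag{2}
$$

and the oracle at $z_i$ returns exactly the rows $J\cap C_i$.

Two row sets $J,J'$ are *opposed* if there are unit vectors $w,e$ such that

$$
a_j^\top w<-2\sigma\ \ (j\in J\cup J'),\qquad
a_j^\top e<0\ \ (j\in J),\qquad
a_j^\top e>0\ \ (j\in J').
$$

This relation is symmetric and passes to subsets. Fix $w,e$ for each ordered opposed pair. There are finitely many pairs, so one constant $c\in(0,1/2]$ satisfies

$$a_j^\top w\le-2\sigma-c,\qquad |a_j^\top e|\ge c\qquad(j\in J\cup J')$$

for all of them.

Suppose $J$ belongs to an opposed pair and $\theta$ is balanced. At the corresponding point $w$, rows in $J$ have residual at most $-\sigma-c$. The other rows have residual at most $1+\sigma-2\le-\sigma-c$. Thus

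$$
h_{\beta(\theta,J)}(w)\le-\sigma-c, \tag{3}
$$

and $\beta(\theta,J)\in\mathcal B_\sigma$.

### A.2 Two runs on one feasible set

Say that $J$ *follows $\theta$ to step $t$* if $\Phi_i(\beta(\theta,J))=z_i$ for all $i\le t$. Put

$$d(\theta,\theta')=\max_i\big(\|z_i-z_i'\|+|v_i-v_i'|\big).$$

**Lemma A.2 (Gluing).** *Let $\theta,\theta'$ be balanced, and let $J,J'$ be opposed transversals of $C(\theta),C(\theta')$, respectively. Suppose they follow their configurations to step $t$, where $0\le t<T$. If $0<s\le c$ and $d(\theta,\theta')<cs$, then*

$$\|\Phi_{t+1}(\beta(\theta,J))-\Phi_{t+1}(\beta(\theta',J'))\|\le\omega(s).$$

*Proof.* Write $\beta,\beta'$ for the two instances and set $\Delta=se$. Taking coordinatewise minima, define

$$
\tilde\beta=\min\{\beta,\ \beta'+A\Delta\},\qquad\text{so that}\qquad
\tilde\beta-A\Delta=\min\{\beta-A\Delta,\ \beta'\}.
$$

By (3) and $s\le c$, both new instances belong to $\mathcal B_\sigma$, with witness $w$.

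Under the offsets $\beta'+A\Delta$, the residual of row $j$ at $z_i$ is at most

$$
v_i+\sigma+d(\theta,\theta')-s\,a_j^\top e-2\cdot\mathbf 1[j\notin J']
\ \le\ v_i+\sigma+d(\theta,\theta')-cs\ <\ v_i+\sigma .
$$

By (2), the instances $\tilde\beta$ and $\beta$ give the same answer at every $z_i$. Symmetrically, $a_j^\top e\le-c$ on $J$ shows that $\tilde\beta-A\Delta$ and $\beta'$ give the same answer at every $z_i'$.

The layer is deterministic, so

$$\Phi_{t+1}(\tilde\beta)=\Phi_{t+1}(\beta),\qquad
\Phi_{t+1}(\tilde\beta-A\Delta)=\Phi_{t+1}(\beta').$$

Now apply (1). ∎

**Corollary A.3 (Independence of the tied rows).** *Let $J,J'$ be opposed transversals of $C(\theta)$, where $\theta$ is balanced. If one follows $\theta$ to step $t<T$, then so does the other, and their points at step $t+1$ agree.*

*Proof.* Take $\theta'=\theta$ and let $s\downarrow0$ in Lemma A.2. Whenever both sets follow $\theta$ to step $i$, their next points agree. Both follow to step $0$, so induction on $i\le t$ proves the claim. ∎

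### A.3 A fixed point for the whole trajectory

Call $A$ *linked for $(T,b,\sigma)$* if one can assign a nonempty family $\mathcal J(C)$ of transversals to each tuple $C$ of $T$ row sets of size at least $m/(2T)$, with the following two properties.

1. If $C_i\subseteq C_i'$ for all $i$, then $\mathcal J(C)\subseteq\mathcal J(C')$.
2. Any two members of $\mathcal J(C)$, possibly equal, are joined by a chain of transversals of $C$ that has at least one link and in which consecutive sets are opposed.

**Theorem A.4.** *If $A$ is linked for $(T,b,\sigma)$, then every stable centered $T$-point layer has an instance $\beta\in\mathcal B_\sigma$ with $h_\beta(\Phi_t(\beta))\ge\sigma$ for all $t$.*

*Proof.* Write $\mathcal J(\theta)=\mathcal J(C(\theta))$. Let $\Theta_t$ be the set of balanced configurations $\theta$ such that every $J\in\mathcal J(\theta)$ follows $\theta$ to step $t$.

*The next point is well defined.* For $t<T$ and $\theta\in\Theta_t$, put

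$$\phi_{t+1}(\theta)=\Phi_{t+1}(\beta(\theta,J)),\qquad J\in\mathcal J(\theta).$$

Applying Corollary A.3 along a chain from property 2 shows that this does not depend on $J$.

*It is continuous on $\Theta_t$.* Fix $\theta\in\Theta_t$ and $s\in(0,c]$. Strict inequalities $r_{ij}<v_i$ persist under small perturbations. Hence every $\theta'\in\Theta_t$ sufficiently close to $\theta$ satisfies $d(\theta,\theta')<cs$ and $C_i(\theta')\subseteq C_i(\theta)$ for all $i$.

Choose $J'\in\mathcal J(\theta')$. By property 1, it also belongs to $\mathcal J(\theta)$. By property 2, it is opposed to some transversal $J$ of $C(\theta)$. Corollary A.3 shows that $J$ follows $\theta$ to step $t$, with next point $\phi_{t+1}(\theta)$. Lemma A.2 now gives

$$\|\phi_{t+1}(\theta)-\phi_{t+1}(\theta')\|\le\omega(s).$$

Since $s$ is arbitrary, continuity follows.

*Extension.* We have $\Theta_{t+1}=\{\theta\in\Theta_t:\phi_{t+1}(\theta)=z_{t+1}\}$. By induction, every $\Theta_t$ is closed. Extend each coordinate of $\phi_{t+1}$ to $\Theta$ by Tietze's theorem, and then project onto $\mathbb B$. This gives a continuous extension $\bar\phi_{t+1}:\Theta\to\mathbb B$. If $\Theta_t$ is empty, use a constant map.

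*Fixed point.* The map

$$\theta\longmapsto\big(\bar\phi_1(\theta),\dots,\bar\phi_T(\theta);\ V_1(\theta),\dots,V_T(\theta)\big)$$

sends the compact convex set $\Theta$ continuously into itself. Brouwer's theorem gives a fixed point $\theta$, which lies in $\Theta_0$ by Lemma A.1.

If $\theta\in\Theta_t$ with $t<T$, then $z_{t+1}=\bar\phi_{t+1}(\theta)=\phi_{t+1}(\theta)$, so $\theta\in\Theta_{t+1}$. Hence $\theta\in\Theta_T$. For any $J\in\mathcal J(\theta)$, the trajectory on $\beta(\theta,J)$ is exactly $z_1,\dots,z_T$. Equations (2) and (3) finish the proof. ∎

### A.4 Exponential complexity

We use the following inequality (Talagrand, 1995, Proposition 2.1.1). If $\xi$ is uniform on $\{\pm1\}^n$, the set $E$ is nonempty, and $d_H$ denotes Hamming distance, then

$$
\Pr\{d_H(\xi,E)\ge r\}\le\frac{2^n}{|E|}\,e^{-r^2/n}. \tag{4}
$$

**Lemma A.5 (Sign vectors).** *The matrix with rows $\xi/\sqrt n$, for $\xi\in\{\pm1\}^n$, is linked for $(T,b,1/16)$ whenever $Tb\le\frac15e^{n/72}$.*

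*Proof.* Let $\mathcal J(C)$ consist of the Hamming balls of radius $n/6$ that are transversals of $C$. Property 1 is immediate.

Since $2Tb\le2^n$, each $C_i$ contains $b$ disjoint sets of size at least $2^n/(4Tb)$. By (4), the ball around a uniform center $\zeta$ misses one of these $Tb$ sets with probability at most

$$4(Tb)^2e^{-n/36}\le4/25.$$

Thus $\mathcal J(C)$ is nonempty.

For fixed $\xi$, Hoeffding's inequality gives

$$\Pr\{|\xi^\top\zeta|>n/6\}\le2e^{-n/72}\le2/5.$$

Take two members of $\mathcal J(C)$, with centers $\xi,\xi'$. Since $4/25+4/5<1$, some member has a center $\zeta$ with $|\xi^\top\zeta|\le n/6$ and $|\xi'^\top\zeta|\le n/6$. We show that this member is opposed to both.

Write $\xi^\top\zeta=\alpha n$, where $|\alpha|\le1/6$. Flipping one sign changes an inner product with $\xi\pm\zeta$ by at most $4$. Every sign vector $x$ in the ball around $\xi$ therefore satisfies

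$$x^\top(\xi\pm\zeta)\ge n\big(\tfrac13\pm\alpha\big)>0.$$

The same holds with $\xi$ and $\zeta$ exchanged. Hence $e=(\zeta-\xi)/\|\zeta-\xi\|$ has the required signs.

For $w=-(\xi+\zeta)/\|\xi+\zeta\|$ and any row $a$ in either ball,

$$-a^\top w\ \ge\ \frac{1/3+\alpha}{\sqrt{2(1+\alpha)}}\ \ge\ \frac1{\sqrt{60}}\ >\ \frac18=2\sigma.$$

Here the fraction is increasing in $\alpha$, so its minimum is at $\alpha=-1/6$. The same argument applies to $\xi'$, which proves property 2. ∎

*Proof of Theorem 4.1.* Restrict the layer to the functions $h_\beta$ for the matrix of Lemma A.5. The top-$1$ answer at $z$ determines $h_\beta$ near $z$, and hence determines the answer of any local oracle. Also, $\|h_\beta-h_{\beta'}\|_\infty\le\|\beta-\beta'\|_\infty$. The restriction is therefore a stable layer with the top-$1$ oracle. Lemma A.5 and Theorem A.4 give the lower bound.

For the upper bound, query a $\sigma/2$-net $z_1,\dots,z_N$ of the unit ball, with $N\le(1+4/\sigma)^n=65^n$. Put $\lambda=2\ln N/\sigma$, and let $p_i\propto e^{-\lambda h(z_i)}$ be probabilities. Return $\sum_ip_iz_i$. Convexity and the entropy bound $-\sum_ip_i\ln p_i\le\ln N$ give

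$$h\Big(\sum_ip_iz_i\Big)\le\sum_ip_ih(z_i)\le\min_ih(z_i)+\frac{\ln N}{\lambda}\le0.$$

The queries are constant. The derivative of the output under a perturbation $f$ of the values is $-\lambda\operatorname{Cov}_p(z,f)$, whose norm is at most $\lambda\|f\|_\infty$. Since $\|h^\Delta-h\|_\infty\le\|\Delta\|$, both stability conditions hold. ∎

*Proof of Corollary 4.2.* Replace every value supplied to the maps $F_t$ by its positive part. On $\mathcal H_{1/16}$, we have $0\le[h(z)]_+\le\|z\|+1$. By induction, the modified points lie in a fixed ball and are continuous in $h$.

Theorem 4.1 gives an instance on which all their values are at least $1/16$. Taking positive parts changes nothing on this instance, so the original method has the same trajectory. The minimum over the unit ball is at most $-1/16$. ∎

### A.5 Block selection

*Proof of Theorem 4.3.* Set

$$\ell=\lceil60000\ln(8m^2)\rceil,\qquad n=\lceil16\ell^2\ln m\rceil.$$

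By Hoeffding's inequality and a union bound, there are $m/2$ normalized sign vectors whose pairwise inner products have absolute value at most $1/(2\ell)$. Use them and their negatives as rows.

*Random halfspaces retain many rows.* Let $\gamma$ be a standard Gaussian vector, and put $N(\gamma)=\{j:a_j^\top\gamma<-1\}$. We claim that every fixed row set $E$ with $|E|\ge\ell$ satisfies

$$
\Pr\{|E\cap N(\gamma)|<|E|/100\}\le\frac1{8m}. \tag{5}
$$

Partition $E$ into groups with sizes in $[\ell,2\ell)$. For a group $G$ of size $p$, put

$$f(\gamma)=\sum_{j\in G}\chi(-1-a_j^\top\gamma)\le|G\cap N(\gamma)|.$$

The Gram matrix of the group has absolute row sums at most $3$, so $f$ is $\sqrt{3p}$-Lipschitz. Moreover, $\mathbb Ef\ge p\Pr\{\gamma_1\le-2\}\ge p/50$.

Gaussian concentration states that an $L$-Lipschitz function falls below its mean by at least $s$ with probability at most $e^{-s^2/(2L^2)}$. It gives

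$$\Pr\{f<p/100\}\le e^{-p/60000}\le\frac1{8m^2}.$$

A union bound over the groups proves (5).

*Opposed pairs retain many rows.* Given at most $2m$ row sets of size at least $100\ell$, we construct an opposed pair $(H,\bar H)$ whose members each contain at least a $10^{-4}$ fraction of every given set.

By (5) and Markov's inequality, there is $\gamma$ with $\|\gamma\|\le2\sqrt n$ such that $N(\gamma)$ retains at least $1/100$ of every set. By (5) again, there is $\gamma'$ such that both $N(\gamma')$ and $N(-\gamma')$ retain at least $1/100$ of every remaining set. Take

$$H=N(\gamma)\cap N(\gamma'),\qquad \bar H=N(\gamma)\cap N(-\gamma').$$

These sets are opposed for $\sigma=1/(4\sqrt n)$, with $w=\gamma/\|\gamma\|$ and $e=\gamma'/\|\gamma'\|$.

*The matrix is linked.* Suppose $m/(2T)\ge10^8(b+\ell)$. Let $\mathcal J(C)$ consist of the sets $J$ that contain at least $10^4(b+\ell)$ rows of each $C_i$ and are opposed to some transversal $\bar J$. This family is nonempty by the preceding construction, and it has property 1.

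For $J,J'\in\mathcal J(C)$, apply the construction to the $2T$ sets $J\cap C_i$ and $J'\cap C_i$. Then

$$J,\quad\bar J,\quad J\cap H,\quad\bar H,\quad J'\cap H,\quad\bar J',\quad J'$$

is a chain of transversals in which consecutive sets are opposed. This proves property 2. By Theorem A.4, soundness requires $T(b+\ell)>m/(2\cdot10^8)$. Since $\ell=O(\log m)$, the lower bound follows.

*Upper bounds.* Halfspace corrections use $O(\sigma^{-2})=O(n)$ calls. For a stable layer, query the $m$ points $6a_j$ and put $\hat\beta_j=6-h_\beta(6a_j)$.

Every instance has $\beta_l\ge-1$, so rows other than $j$ have residual at most $4$ at $6a_j$. Therefore

$$\min\{\beta_j,2\}\le\hat\beta_j\le\beta_j.$$

The polyhedron $\{Az\le\hat\beta\}$ lies in the feasible set and contains $\bar z$ strictly. Return its point of minimum norm. Strict feasibility and uniqueness make this point continuous in $\hat\beta$, and hence in $\beta$. ∎

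### A.6 Anchored repair

*Proof of Proposition 4.4.* Each coordinate of $\hat y$ is at distance less than $\delta/(2(n+1))$ from the walls of at most one tiling. There are $n$ coordinates and $n+1$ tilings, so $d_l\ge1$ for some $l$. Thus $\sum_l\tau_{l,K}\ge1$.

If $\tau_{l,k}>0$, then $\tau_{l,j}=1$ for every $j<k$. In that case, $y_l^k$ is the $k$-th ordinary halfspace iterate from the cube center. It does not otherwise depend on $\hat y$.

By the subgradient inequality, every correction decreases the squared distance to each $y\in\Omega$ by at least $g(y_l^k)^2/\|a\|^2>\varepsilon^2$. The center is within $\eta$ of $\hat y$, and hence within $2$ of $\Omega$. Since $K\varepsilon^2\ge4$, every run with $\tau_{l,K}>0$ satisfies

$$g(y_l^K)\le\varepsilon,\qquad \|y_l^K-y\|\le\|\hat y-y\|+\eta\quad(y\in\Omega).$$

Both inequalities pass to convex combinations.

The set of admissible predictions is convex, and $\|y_l^k-\hat y\|\le3$ on it. Each $\tau_{l,k}$ vanishes on the walls of its tiling and is $L$-Lipschitz, where $L=2(n+1)(K+1)/\delta$. Hence $\tau_{l,k}(y_l^k-\hat y)$ is $(3L+1)$-Lipschitz within each cube and vanishes on the walls. It is therefore Lipschitz on the whole set, with the same constant. This covers the query points.

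Finally,

$$y_{\rm corr}-\hat y=\frac{\sum_l\tau_{l,K}(y_l^K-\hat y)}{\sum_l\tau_{l,K}}.$$

The denominator is at least $1$, and the quotient has norm at most $3$. Its Lipschitz constant is therefore $O(nL)=O(n^{5/2}K/\eta)$. ∎
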